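\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title[Ricci curvature by heavy-tailed thinning]{Heavy-tailed thinning gives Harnack Markov chains nonnegative Ricci curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a local Markov chain Monte Carlo method can acquire a Ricci curvature bound by being run for a heavy-tailed random number of steps. Let $P$ be a lazy, uniformly elliptic, reversible chain satisfying volume doubling and the Poincar\'e inequality. For all $\beta>0$ below a threshold depending only on the constants in these assumptions, the generator $-(\Id-P)^\beta$ has nonnegative entropic Ricci curvature. On finite states its curvature is at least $\frac12-C\beta$ times its spectral gap, and the factor $\frac12$ is asymptotically sharp. The lower bounds also hold for alpha-divergences with $\alpha\in[1,2]$ and for Bakry--\'Emery curvature. They apply to the Metropolis algorithm for any target of bounded density ratio on a box of fixed dimension, and to all groups of polynomial growth. Examples show that, for entropic curvature, no fixed thinning law of finite mean has this property, and that no thinning law works for all targets.
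\end{abstract}
\maketitle

\section{Introduction}
A reversible Markov chain is the gradient flow of the Kullback--Leibler (KL) divergence in a discrete transport metric \cite{CHLZ,Ma,Mi}. Its entropic Ricci curvature $\kappa$ is the best lower bound on the Hessian of this divergence \cite{EM,Mi}. For a Markov chain Monte Carlo (MCMC) method, $\kappa>0$ says much more than exponential convergence. The entropy production decreases monotonically, any two solutions contract in the transport metric, and the HWI and Talagrand inequalities hold \cite{EM}.

Li and Lu \cite{LL} posed the inverse problem of designing a sampler with large curvature for a given target $\pi$. Their generator has rates proportional to $\pi_y$ and curvature at least $\frac12$, but each of its jumps is a fresh sample from $\pi$. The Metropolis algorithm uses only local moves and ratios of $\pi$. However, its curvature can be negative for targets arbitrarily close to uniform (Proposition \ref{mean}). This suggests a question. {\em Can one build a curved sampler out of the local moves of a given chain, by a rule which depends neither on the number of states nor on the fine structure of the target?}

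We show that one can, for chains with a parabolic Harnack inequality. The rule is to run the chain $P$ and to stop after step $n$ with probability $\beta/n$. One run counts as one jump. The resulting generator is the fractional power $-(\Id-P)^\beta$.

\begin{theorem}[Informal]
Let $P$ be a lazy, uniformly elliptic, reversible chain with volume doubling and the Poincar\'e inequality. There are $\beta_0,C>0$, depending only on the constants in these assumptions, such that $-(\Id-P)^\beta$ has nonnegative entropic Ricci curvature for $0<\beta\le\beta_0$. If the state space is finite and $P$ has spectral gap $\lambda$, then
\begin{equation*}
\Big(\frac12-C\beta\Big)\lambda^\beta\le\kappa\le\lambda^\beta .
\end{equation*}
\end{theorem}

Here $\lambda^\beta$ is the spectral gap of the new generator, that is, the smallest eigenvalue of the Hessian at equilibrium. So the Hessian at equilibrium controls the Hessian on the whole simplex, up to a factor close to $\frac12$. For fixed $\beta$, the new chain is not a small perturbation of the Li--Lu generator: the probability that a run lasts until the relaxation time $1/\lambda$ tends to zero as the diameter grows.

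Most known curvature bounds rest on commuting moves, symmetry, monotone rates or weak interactions \cite{EM,Mi,EMT,FM}. The general perturbation bound of \cite{KLMP} loses the inverse of the smallest transition probability. For fractional Laplacians, Erbar \cite{Er} proved convexity of the entropy on $\mathbb R^d$ using translation invariance; see \cite{SWZ} for the Bakry--\'Emery condition there. Our hypotheses involve no symmetry, and they survive any bounded change of the weights. They cover all groups of polynomial growth. In contrast, only the virtually abelian ones among these have a Cayley graph of nonnegative Ollivier curvature \cite{BB}.

Two ingredients come from earlier work. Grouping the terms of the Hessian by triangles is an idea of Erbar, Maas and Tetali \cite{EMT}. Estimating fractional powers from heat kernel bounds is standard; see \cite{BS,MS}. The main step here is an inequality for triangles with very unequal rates. It shows that an edge gains curvature from jumps at all longer scales, while its losses are concentrated near its own scale. For small $\beta$, about $1/\beta$ scales contribute to the gain.

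Section \ref{sec2} sets up the curvature and the thinning rule. Section \ref{sec3} states and proves the results. Section \ref{sec4} gives examples, and two counterexamples which delimit the method.

\section{Ricci curvature problems for thinned MCMC methods}\label{sec2}
Let $I$ be a finite or countable set with at least two points and with weights $\pi_x>0$. If $I$ is finite, we assume $\sum_x\pi_x=1$.

\subsection{Gamma operators and curvature}
Write a reversible generator as $Q_{xy}=j_{xy}\pi_y$ for $x\neq y$, where $j_{xy}=j_{yx}\ge0$. All generators below have bounded total jump rate.

\begin{definition}
A function $\theta\colon(0,\infty)^2\to(0,\infty)$ is \emph{admissible} if it is $C^1$, symmetric, concave, and
\begin{equation}\label{log}
\theta(a,b)\le 2(1+\log\Lambda)\,\theta(a,b/\Lambda)\qquad\text{for } a\ge b,\ \Lambda\ge1 .
\end{equation}
\end{definition}
Positivity and concavity imply
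\begin{equation}\label{euler}
\partial_1\theta\ge0,\qquad\partial_2\theta\ge0,\qquad a\,\partial_1\theta(a,b)+b\,\partial_2\theta(a,b)\le\theta(a,b).
\end{equation}

A $\phi$-divergence corresponds to $\theta(a,b)=(a-b)/(\phi'(a)-\phi'(b))$; see \cite{LL}. The alpha-divergence has $\phi''(x)=x^{\alpha-2}$, so that $\alpha=1$ gives the KL divergence and the logarithmic mean.

These functions are admissible for $\varepsilon=\alpha-1\in[0,1]$. Indeed, $\theta=\int_0^1M_t^{1-\varepsilon}dt$, where $M_t=((1-t)a^\varepsilon+tb^\varepsilon)^{1/\varepsilon}$ is a concave power mean, read as $a^{1-t}b^t$ if $\varepsilon=0$. Moreover, $\theta$ is homogeneous and $\theta(1,e^{-t})=(1-e^{-t})/G(t)$ with $G(t)=\int_0^te^{-\varepsilon s}ds$. Since $G(t)/t$ is nonincreasing,
\begin{equation*}
\frac{\theta(1,e^{-t})}{\theta(1,e^{-t-s})}\le\frac{1-e^{-t}}{t}\cdot\frac{t+s}{1-e^{-t-s}}\le\frac{2(1+t+s)}{1+t}\le2(1+s),
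\end{equation*}
which is \eqref{log}. The arithmetic mean is also admissible.

Let $\rho\colon I\to(0,\infty)$ be bounded away from $0$ and $\infty$, and let $f\colon I\to\mathbb R$ have finite support. Put $\theta_{xy}=\theta(\rho_x,\rho_y)$, $e_{xy}=\theta_{xy}(f_x-f_y)^2$, and
\begin{equation*}
\Phi(x;y,z)=\partial_1\theta(\rho_x,\rho_y)(\rho_z-\rho_x)(f_y-f_x)^2+2\theta_{xy}(f_y-f_x)(f_z-f_x).
\end{equation*}

\begin{definition}[Ricci curvature]
Set
\begin{equation*}
\Gamma_1=\frac12\sum_{x,y}\pi_x\pi_y\,j_{xy}e_{xy},\qquad
\Gamma_2=\frac12\sum_{x,y,z}\pi_x\pi_y\pi_z\,j_{xy}j_{xz}\Phi(x;y,z).
\end{equation*}
The curvature $\kappa_\theta(Q)$ is the supremum of all $\kappa$ such that $\Gamma_2\ge\kappa\Gamma_1$ for all $\rho$ and $f$. For the logarithmic mean we write $\kappa_{\mathrm{KL}}(Q)$.
\end{definition}

The sums converge absolutely and do not depend on the values $j_{xx}$. Summing over $z$ gives
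\begin{equation}\label{G2}
2\Gamma_2=\sum_{x\ne y}\pi_xQ_{xy}\Big[\partial_1\theta(\rho_x,\rho_y)(Q\rho)_x(f_y-f_x)^2+2\theta_{xy}(f_y-f_x)(Qf)_x\Big].
\end{equation}
On finite states, $\kappa_{\mathrm{KL}}$ is the entropic Ricci curvature \cite[Theorem 4.5]{EM}, and the arithmetic mean gives the Bakry--\'Emery curvature \cite{KLMP}. Taking $\rho\equiv1$ shows that $\kappa_\theta(Q)$ is at most the spectral gap of $Q$. If $\kappa_{\mathrm{KL}}>0$, then by \cite{EM} every positive probability density $\rho$ satisfies
\begin{equation}\label{mlsi}
2\kappa_{\mathrm{KL}}\sum_x\pi_x\rho_x\log\rho_x\le\frac12\sum_{x\neq y}\pi_xQ_{xy}(\rho_x-\rho_y)(\log\rho_x-\log\rho_y).
\end{equation}

\subsection{Random thinning}
Let $P$ be a $\pi$-reversible transition matrix, and let $N$ be a random positive integer independent of the chain. The \emph{thinned generator} is $\E P^N-\Id$. We use the Sibuya law, defined by $\mathbb P(N=n\mid N\ge n)=\beta/n$. For $0<\beta\le\frac12$, its tail $W_n=\mathbb P(N>n)=\prod_{i\le n}(1-\beta/i)$ and its weights $w_n=\mathbb P(N=n)$ satisfy
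\begin{equation}\label{sib}
e^{-2\beta}n^{-\beta}\le W_n\le(n+1)^{-\beta},\qquad e^{-1}\beta n^{-1-\beta}\le w_n\le\beta n^{-1-\beta}.
\end{equation}
This follows from $-t-t^2\le\log(1-t)\le-t$ on $[0,\frac12]$. We allow a cap $T\in\mathbb N\cup\{\infty\}$ on the length of a run and define
\begin{equation*}
Q^{\beta,T}=\sum_{n\ge1}w_nP^{\,n\wedge T}-\Id .
\end{equation*}
Since $\sum_nw_nt^n=1-(1-t)^\beta$, we have $Q^{\beta,\infty}=-(\Id-P)^\beta$.

\subsection{Harnack chains}
Let $I$ be the vertex set of a connected, locally finite graph, with distance $d$ and diameter $L\le\infty$. Let $B(x,r)$ be the closed ball and $V(x,r)=\pi(B(x,r))$. \emph{Volume doubling} means
\begin{equation}\label{VD}
V(x,2r)\le A\,V(x,r)\qquad\text{for all }x\in I,\ r>0 .
\end{equation}

\begin{definition}
Let $A\ge1$, $m\ge2$ and $0<\gamma\le1$. Write $\ell_n=n^{1/m}$ and $p_n(x,y)=P^n_{xy}/\pi_y$. A $\pi$-reversible matrix $P$ with $P_{xx}\ge\frac12$ \emph{satisfies $H(A,m,\gamma)$} if \eqref{VD} holds and, for all $n\ge1$ and $x,y,z\in I$,
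\begin{align}
p_n(x,y)&\le \frac{A}{V(y,\ell_n)}\,e^{-d(x,y)/(A\ell_n)},\label{H1}\\
p_n(x,y)&\ge\frac1{A\,V(y,\ell_n)}\qquad\text{if }d(x,y)\le\ell_n,\label{H2}\\
|p_n(x,y)-p_n(z,y)|&\le\frac{A}{V(y,\ell_n)}\Big(\frac{d(x,z)}{\ell_n}\Big)^\gamma.\label{H3}
\end{align}
\end{definition}

These are standard consequences of the parabolic Harnack inequality. Suppose that $P$ is lazy ($P_{xx}\ge\frac12$), moves only along edges, and is uniformly elliptic ($P_{xy}\ge1/A$ on every edge). Suppose also that \eqref{VD} holds, and that every ball $B$ of radius $r$ satisfies the Poincar\'e inequality
\begin{equation*}
\min_{t\in\mathbb R}\sum_{y\in B}\pi_y(f_y-t)^2\le Ar^2\sum_{y,z\in B}\pi_yP_{yz}(f_y-f_z)^2 .
\end{equation*}
Delmotte \cite{De} proved the Harnack inequality, two-sided Gaussian bounds and H\"older regularity under these assumptions. They give $H(A',2,\gamma)$, with $A'$ and $\gamma$ depending only on $A$. See \cite[Section 5]{DHS} for a formulation which includes finite graphs and exponents $m>2$.

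\section{Main results}\label{sec3}
Throughout this section, $c$ and $C$ denote positive constants depending only on $A$, $m$ and $\gamma$. They may change from line to line.

\begin{theorem}\label{main}
There is $\beta_0=\beta_0(A,m,\gamma)>0$ with the following property. Let $P$ satisfy $H(A,m,\gamma)$, let $0<\beta\le\beta_0$, and let $\theta$ be admissible.
\begin{itemize}
\item[(i)] If $I$ is infinite, then $\kappa_\theta(Q^{\beta,\infty})\ge0$.
\item[(ii)] Let $I$ be finite, let $\lambda$ be the spectral gap of $P$, and put $T_0=\lceil(2L)^m\beta^{-m/\gamma}\rceil$. Then for $T_0\le T\le\infty$,
\begin{equation*}
\tfrac14\lambda^\beta\le\big(\tfrac12-C\beta\big)\lambda^\beta\le\kappa_\theta(Q^{\beta,T})\le\lambda^\beta .
\end{equation*}
\end{itemize}
\end{theorem}

For the KL divergence, the ratio $\kappa_{\mathrm{KL}}/\lambda^\beta$ tends to $\frac12$ when $\beta\to0$ and $L\to\infty$, at any relative speed.

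\begin{proposition}\label{sharp}
In Theorem \ref{main}(ii), if $L\ge2$, then
\begin{equation*}
\kappa_{\mathrm{KL}}(Q^{\beta,T})\le\Big(\frac12+C\sqrt\beta+\frac C{\log L}\Big)\lambda^\beta .
\end{equation*}
\end{proposition}

A jump of $Q^{\beta,T}$ costs $\E(N\wedge T)$ steps of $P$ on average. Per step, the curvature has the best order that any thinning can reach.

\begin{corollary}\label{cost}
In Theorem \ref{main}(ii), $\kappa_\theta(Q^{\beta,T_0})\ge c_\beta\,\lambda\,\E(N\wedge T_0)$, where $c_\beta>0$ depends only on $\beta,A,m,\gamma$. For every random positive integer $N'$, we have $\kappa_\theta(\E P^{N'}-\Id)\le\lambda\,\E N'$.
\end{corollary}

Theorem \ref{main} follows from a criterion for jump kernels, which needs no Poincar\'e inequality.

\begin{theorem}\label{kernel}
Assume \eqref{VD}, and let $0<\gamma\le1$. There is $\sigma_0=\sigma_0(A,\gamma)>0$ with the following property. Let $0<\sigma\le\sigma_0$, and let $k$ be symmetric with, for $x\ne y$,
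\begin{gather}
A^{-1}\le k_{xy}\,V(x,d(x,y))\,d(x,y)^\sigma\le A,\label{K1}\\
|k_{xy}-k_{zy}|\le A\Big(\frac{d(x,z)}{d(x,y)}\Big)^\gamma k_{xy}\qquad\text{if }d(x,z)\le\tfrac12d(x,y).\label{K2}
\end{gather}
Let $Q_{xy}=(\sigma k_{xy}+h)\pi_y$, where $h\ge0$, and $h=0$ if $I$ is infinite. Then for every admissible $\theta$,
\begin{equation*}
\kappa_\theta(Q)\ge\frac h2-C\sigma L^{-\sigma}.
\end{equation*}
Here $C=C(A,\gamma)$, and $L^{-\sigma}=0$ if $L=\infty$.
\end{theorem}

\subsection{Proof}
We begin with one triangle. For $x,y,z\in I$, let $S_x=\Phi(x;y,z)+\Phi(x;z,y)$, and define $S_y$ and $S_z$ in the same way. Write
\begin{gather*}
g_x=f_x-f_y,\quad g_z=f_z-f_y,\quad a=g_z-g_x,\quad u=\theta_{xy},\quad v=\theta_{zy},\\
E=e_{xy}+e_{zy}=ug_x^2+vg_z^2,\qquad M=(u+v+\theta_{xz})a^2\ge e_{xz}.
\end{gather*}
In this notation,
\begin{align*}
S_x&=\partial_1\theta(\rho_x,\rho_y)(\rho_z-\rho_x)g_x^2+\partial_1\theta(\rho_x,\rho_z)(\rho_y-\rho_x)a^2-2(u+\theta_{xz})g_xa,\\
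S_z&=\partial_1\theta(\rho_z,\rho_y)(\rho_x-\rho_z)g_z^2+\partial_1\theta(\rho_z,\rho_x)(\rho_y-\rho_z)a^2+2(v+\theta_{xz})g_za,\\
S_y&=\partial_1\theta(\rho_y,\rho_x)(\rho_z-\rho_y)g_x^2+\partial_1\theta(\rho_y,\rho_z)(\rho_x-\rho_y)g_z^2+2(u+v)g_xg_z .
\end{align*}
By concavity, the first terms of $S_x$ and $S_z$ are at least $(v-u)g_x^2$ and $(u-v)g_z^2$. By \eqref{euler}, their second terms add up to at least $-\theta_{xz}a^2$. Hence, for all triples, distinct or not,
\begin{equation}\label{sym}
S_x+S_z\ge(v-u)(g_x^2-g_z^2)-2ug_xa+2vg_za+\theta_{xz}a^2=M .
\end{equation}

In the next lemma, $K$ is the weight of the short side $xz$, and $k_1,k_2$ are the weights of the long sides $xy,zy$. It is essential that the constant does not depend on $\rho$.

\begin{lemma}[Triangle estimate]\label{tri}
Let $A_1\ge1$, $0<\delta\le1$, $K,k_1,k_2>0$ and $k=\min(k_1,k_2)$. Suppose that
\begin{equation*}
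|k_1-k_2|\le A_1\delta k,\qquad A_1^{-1}\le K/k\le A_1\delta^{-A_1}.
\end{equation*}
Then, with $C_1$ depending only on $A_1$,
\begin{equation*}
Kk_1S_x+Kk_2S_z+k_1k_2S_y\ge Kk\big(\tfrac12-C_1\delta\big)e_{xz}-C_1(\delta Kk+k^2)E .
\end{equation*}
\end{lemma}

\begin{proof}
Exchanging $x$ and $z$ if necessary, assume $k_2=k$ and $k_1=(1+\tau)k$ with $0\le\tau\le A_1\delta$. Put $\mu=k_1/K$, so that $\delta^{A_1}/A_1\le\mu\le A_1(1+A_1)$. The left side, divided by $Kk$, equals
\begin{equation}\label{split}
(S_x+S_z)+\tau S_x+\mu S_y .
\end{equation}
By \eqref{euler} and $2\tau|g_xa|\le\frac14a^2+4\tau^2g_x^2$,
\begin{equation}\label{Sx}
\tau S_x\ge-\tau(E+e_{xz})-\tfrac14M-4\tau^2E-4\tau^2\theta_{xz}g_x^2 .
\end{equation}
Define
\begin{equation*}
H=\rho_z\,\partial_2\theta(\rho_x,\rho_y)g_x^2+\rho_x\,\partial_2\theta(\rho_z,\rho_y)g_z^2\ge0 .
\end{equation*}
We have $2(u+v)g_xg_z=2E+2ug_xa-2vg_za$. So \eqref{euler} gives $S_y\ge H+2ug_xa-2vg_za$, and therefore
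\begin{equation}\label{Sy}
\mu S_y\ge\mu H-\tfrac14M-4\mu^2E .
\end{equation}

The last term of \eqref{Sx} pairs the mean on the short side with the gradient on a long side. We control it by $H$. If $\rho_x\ge\rho_z$, then \eqref{log} and concavity give, for every $\Lambda\ge1$,
\begin{equation*}
\theta_{xz}\le2(1+\log\Lambda)\,\theta(\rho_x,\rho_z/\Lambda)\le2(1+\log\Lambda)\Big(u+\frac{\rho_z}\Lambda\,\partial_2\theta(\rho_x,\rho_y)\Big).
\end{equation*}
Thus $\theta_{xz}g_x^2\le2(1+\log\Lambda)(E+H/\Lambda)$. If $\rho_z\ge\rho_x$, the same bound holds for $\theta_{xz}g_z^2$, and $g_x^2\le2g_z^2+2a^2$. In both cases,
\begin{equation}\label{trade}
\theta_{xz}g_x^2\le2e_{xz}+4(1+\log\Lambda)(E+H/\Lambda).
\end{equation}
Choose $\sqrt\Lambda=32A_1^3\delta^{-A_1}$. Since $1+\log\Lambda\le2\sqrt\Lambda$,
\begin{equation*}
16\tau^2\,\frac{1+\log\Lambda}\Lambda\le\frac{32A_1^2}{\sqrt\Lambda}\le\mu .
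\end{equation*}
So the term $\mu H$ in \eqref{Sy} absorbs the multiple of $H$ coming from \eqref{Sx} and \eqref{trade}. Moreover, $\tau^2(1+\log\Lambda)\le C_1\delta$ and $\mu^2\le C_1k/K$. Adding \eqref{sym}, \eqref{Sx} and \eqref{Sy}, and enlarging $C_1$, we find that \eqref{split} is at least
\begin{equation*}
\tfrac12M-C_1\delta(E+e_{xz})-C_1(k/K)E .
\end{equation*}
The lemma follows from $M\ge e_{xz}$.
\end{proof}

We also need two standard facts about volumes.

\begin{lemma}\label{vol}
Assume \eqref{VD}.
\begin{itemize}
\item[(i)] For integers $1\le t\le L/8$, we have $\pi\{y:3t\le d(x,y)\le5t\}\ge c\,V(x,5t)$.
\item[(ii)] For $1\le r\le t\le4L$, we have $c(t/r)^c\le V(x,t)/V(x,r)\le C(t/r)^C$.
\end{itemize}
\end{lemma}

\begin{proof}
Some vertex $y$ has $d(x,y)=4t$, because $4t\le L/2$ and the graph is connected. The ball $B(y,t)$ lies in the annulus, and $B(x,5t)\subset B(y,9t)$. So (i) follows from \eqref{VD}. It gives $V(x,t)\le(1-c)V(x,5t)$. Iterating this inequality and \eqref{VD} proves (ii).
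\end{proof}

\begin{proof}[Proof of Theorem \ref{kernel}]
Assume $\sigma\le\gamma/2$ and set $k_{xx}=0$. Expanding $j=\sigma k+h$ gives
\begin{equation*}
2\Gamma_2=\sigma^2\Sigma_2+\sigma h\,\Sigma_1+h^2\Sigma_0 .
\end{equation*}
Here $\Sigma_2,\Sigma_1,\Sigma_0$ are the sums of $\pi_x\pi_y\pi_z\Phi(x;y,z)$ with weights $k_{xy}k_{xz}$, $k_{xy}+k_{xz}$ and $1$, respectively. The last two terms occur only for finite $I$.

\smallskip\noindent\emph{Step 1: sums over scales.}
By \eqref{VD} and \eqref{K1}, the sum of $\pi_yk_{xy}$ over $t\le d(x,y)\le2t$ is at most $Ct^{-\sigma}$. In particular, $Q$ has bounded total rate. Let $1\le r\le L$ be an integer. Summing over dyadic annuli and using $\sigma\le\gamma/2$, we get
\begin{equation}\label{loss}
\sum_{y\ne x}\pi_yk_{xy}\min\Big(\frac r{d(x,y)},\frac{d(x,y)}r\Big)^\gamma\le Cr^{-\sigma}.
\end{equation}
The annuli of Lemma \ref{vol}(i) with $t=2^ir$ are disjoint. Hence
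\begin{equation}\label{gain}
\sum_{y:\,d(x,y)>2r}\pi_yk_{xy}\ge c\sum_{i\ge0:\,2^ir\le L/8}(2^ir)^{-\sigma}\ge c\int_r^Lt^{-1-\sigma}dt-Cr^{-\sigma}.
\end{equation}

\smallskip\noindent\emph{Step 2: the term $\Sigma_2$.}
The terms with $y=z$ are nonnegative, since $\Phi(x;y,y)\ge e_{xy}$ by \eqref{euler}. Each unordered triple of distinct points contributes
\begin{equation*}
\pi_x\pi_y\pi_z\big(k_{xz}k_{xy}S_x+k_{xz}k_{zy}S_z+k_{xy}k_{zy}S_y\big).
\end{equation*}
Label it so that $xz$ is a shortest side, of length $r$. Let $R=\min(d(x,y),d(z,y))$. Both long sides have length in $[R,2R]$. By \eqref{K1} and \eqref{VD}, their weights are comparable to each other, and $c\le k_{xz}/k_{xy}\le C(R/r)^C$. Also,
\begin{equation*}
|k_{xy}-k_{zy}|\le C(r/R)^\gamma k_{xy}.
\end{equation*}
This follows from \eqref{K2} if $r\le R/2$, and from comparability otherwise. So Lemma \ref{tri} applies with $\delta=(r/R)^\gamma$ and $A_1=A_1(A,\gamma)$.

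Now fix a pair $\{x,x'\}$ at distance $r$, and collect the coefficient of $\pi_x\pi_{x'}k_{xx'}e_{xx'}$ from all triangles.

If $d(x,y)>2r$, then $xx'$ is the unique shortest side of $\{x,x',y\}$. So the positive terms in Lemma \ref{tri} contribute at least $c$ times the left side of \eqref{gain}. The negative terms in which $xx'$ is the short side cost at most
\begin{equation*}
C\sum_{y:\,d(x,y)\ge r}\pi_yk_{xy}\Big(\frac r{d(x,y)}\Big)^\gamma\le Cr^{-\sigma}.
\end{equation*}
The triangles in which $xx'$ is a long side and the short side contains $x$ cost at most
\begin{equation*}
C\sum_{z:\,0<d(x,z)\le r}\pi_z\Big[k_{xz}\Big(\frac{d(x,z)}r\Big)^\gamma+k_{xx'}\Big]\le Cr^{-\sigma}.
\end{equation*}
Here we used \eqref{loss} and \eqref{K1}. The same bound holds when the short side contains $x'$. Writing $r=d(x,x')$, we conclude that
\begin{equation}\label{S2}
\sigma\Sigma_2\ge\sum_{x\ne x'}\pi_x\pi_{x'}k_{xx'}e_{xx'}\Big[c(r^{-\sigma}-L^{-\sigma})-C\sigma r^{-\sigma}\Big].
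\end{equation}
Choose $\sigma_0\le\gamma/2$ with $C\sigma_0\le c$. Then the bracket is at least $-C\sigma L^{-\sigma}$. This proves the theorem for infinite $I$.

\smallskip\noindent\emph{Step 3: the terms $\Sigma_1$ and $\Sigma_0$.}
Let $I$ be finite. Relabeling and \eqref{sym} give
\begin{equation*}
\Sigma_1=\frac12\sum_{x,y,z}\pi_x\pi_y\pi_zk_{xz}(S_x+S_z)\ge\frac12\sum_{x,z}\pi_x\pi_zk_{xz}e_{xz}.
\end{equation*}
By \eqref{euler}, $\Phi(x;y,z)+\Phi(y;x,z)\ge-e_{xy}+2e_{xy}$. Hence $\Sigma_0\ge\frac12\sum_{x,y}\pi_x\pi_ye_{xy}$. Together, $\sigma h\Sigma_1+h^2\Sigma_0\ge h\Gamma_1$. By \eqref{S2}, $\sigma^2\Sigma_2\ge-2C\sigma L^{-\sigma}\Gamma_1$. Adding these two bounds proves the theorem.
\end{proof}

\begin{lemma}\label{gap}
If $I$ is finite and $P$ satisfies $H(A,m,\gamma)$, then $cL^{-m}\le\lambda\le CL^{-m}$.
\end{lemma}

\begin{proof}
The eigenvalues of $P$ lie in $[0,1]$, and $\operatorname{tr}P^n=\sum_x\pi_xp_n(x,x)$. If $\ell_n\ge L$, averaging \eqref{H3} over $z$ gives $|p_n-1|\le A(L/\ell_n)^\gamma$. So $(1-\lambda)^n\le\operatorname{tr}P^n-1\le\frac12$ for some $n\le CL^m$. This proves the lower bound.

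If $\ell_n\le L$, then \eqref{H1}, \eqref{H2} and Lemma \ref{vol}(ii) give
\begin{equation*}
c(L/\ell_n)^c\le\operatorname{tr}P^n\le C(L/\ell_n)^C.
\end{equation*}
Take $n=\lfloor(\varepsilon L)^m\rfloor$, with a constant $\varepsilon$ so small that $\operatorname{tr}P^{2n}\ge2$. If $n=0$, then $L\le C$ and the upper bound is trivial. Otherwise
\begin{equation*}
1\le\operatorname{tr}P^{2n}-1\le(1-\lambda)^n\operatorname{tr}P^n\le Ce^{-\lambda n},
\end{equation*}
so $\lambda\le C/n\le CL^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\sigma=m\beta$ and assume $\sigma\le\frac12$. Let $n_0=\lceil(2L)^m\rceil$, with $n_0=\infty$ if $I$ is infinite.

\smallskip\noindent\emph{Step 1: short runs.}
Let $j'_{xy}=\sum_{n\le n_0}w_np_n(x,y)$, and let $R=d(x,y)\ge1$. By \eqref{sib}, for $t\ge1$,
\begin{equation}\label{block}
c\beta t^{-\sigma}\le\sum_{n:\,t\le\ell_n<2t}w_n\le C\beta t^{-\sigma}.
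\end{equation}
We claim that
\begin{equation}\label{sum}
\sum_{n\le n_0}\frac{w_n}{V(y,\ell_n)}\Big(1+\frac R{\ell_n}\Big)e^{-R/(4A\ell_n)}\le\frac{C\beta}{V(y,R)R^\sigma}.
\end{equation}
Split the sum into the blocks \eqref{block} with $t=1,2,4,\dots$, and apply Lemma \ref{vol}(ii). In units of $\beta/(V(y,R)R^\sigma)$, a block with $t\le R$ contributes at most $C(R/t)^Ce^{-cR/t}$. A block with $R<t\le4L$ contributes at most $C(R/t)^c$. Both series are bounded uniformly in $\beta$, which proves \eqref{sum}.

By \eqref{H1} and \eqref{sum}, and by \eqref{H2} and \eqref{block} with $t=R$,
\begin{equation}\label{j1}
c\beta\le j'_{xy}\,V(y,R)R^\sigma\le C\beta .
\end{equation}
Let $r=d(x,z)\le R/2$, so that $d(z,y)\ge R/2$. The geometric mean of the bounds given by \eqref{H1} and \eqref{H3} is
\begin{equation*}
|p_n(x,y)-p_n(z,y)|\le\frac C{V(y,\ell_n)}\Big(\frac r{\ell_n}\Big)^{\gamma/2}e^{-R/(4A\ell_n)}.
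\end{equation*}
By \eqref{sum} and \eqref{j1}, it follows that $|j'_{xy}-j'_{zy}|\le C(r/R)^{\gamma/2}j'_{xy}$.

Thus $j'/\sigma$ satisfies \eqref{K1} and \eqref{K2}, with exponent $\gamma/2$ and a constant independent of $\beta$. If $I$ is infinite, then $j'$ is the kernel of $Q^{\beta,\infty}$, and Theorem \ref{kernel} gives (i).

\smallskip\noindent\emph{Step 2: long runs.}
Let $I$ be finite. Since $T\ge n_0$, the kernel of $Q^{\beta,T}$ is
\begin{equation*}
j=j'+j''+W_{n_0},\qquad j''=\sum_{n>n_0}w_n(p_{n\wedge T}-1).
\end{equation*}
We have $V(y,\ell_n)=1$ for $n\ge n_0$, and $(L/\ell_T)^\gamma\le\beta$ by the choice of $T_0$. So \eqref{H3} and \eqref{sib} give
\begin{align*}
|j''_{xy}-j''_{zy}|&\le A\,d(x,z)^\gamma\Big(\sum_{n>n_0}w_n\ell_n^{-\gamma}+W_{n_0}\ell_T^{-\gamma}\Big)\\
&\le C_2\,\beta L^{-\sigma}\Big(\frac{d(x,z)}L\Big)^\gamma,
\end{align*}
with $C_2=C_2(A,m,\gamma)$. Since $\sum_z\pi_zj''_{zy}=0$, we also have $|j''|\le C_2\beta L^{-\sigma}$. Define
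\begin{equation*}
\sigma k=j'+j''+C_2\beta L^{-\sigma},\qquad h=W_{n_0}-C_2\beta L^{-\sigma}.
\end{equation*}
Then $j=\sigma k+h$ and $\sigma k\ge j'$. Since $L^{-\sigma}\le1/(V(y,R)R^\sigma)$, the kernel $k$ still satisfies \eqref{K1} and \eqref{K2}, with exponent $\gamma/2$ and a constant independent of $\beta$ and $T$. By \eqref{sib}, $h\ge(1-C\beta)L^{-\sigma}$, which is positive for small $\beta$. Theorem \ref{kernel} gives
\begin{equation*}
\kappa_\theta(Q^{\beta,T})\ge\big(\tfrac12-C\beta\big)L^{-\sigma}.
\end{equation*}
By Lemma \ref{gap}, $e^{-C\beta}\le L^{-\sigma}/\lambda^\beta\le e^{C\beta}$. This proves the lower bounds in (ii), for $\beta_0$ small enough. The upper bound holds because the spectral gap of $Q^{\beta,T}$ is $1-\E(1-\lambda)^{N\wedge T}\le\lambda^\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cost}]
By \eqref{sib} and Lemma \ref{gap}, $\E(N\wedge T_0)\le2T_0^{1-\beta}\le C_\beta\lambda^{\beta-1}$. Combine this with $\kappa_\theta\ge\lambda^\beta/4$. For the second claim, the spectral gap of $\E P^{N'}-\Id$ is $1-\E(1-\lambda)^{N'}\le\lambda\,\E N'$.
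\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $b=\min(\beta^{-1/2},\log L)$. We must show that $\kappa_{\mathrm{KL}}\le(\frac12+C/b)\lambda^\beta$. Since $\kappa_{\mathrm{KL}}\le\lambda^\beta$, we may assume that $b$ exceeds a large constant.

Fix $o\in I$, and put $\sigma=m\beta$ and $r=\lceil Le^{-b}\rceil$. Let $F(t)$ be the sum of $\pi_xQ^{\beta,T}_{xy}$ over $x\in B(o,t)$ and $y\notin B(o,t)$. By \eqref{sib}, the runs with $\ell_N>r$ contribute at most $r^{-\sigma}V(o,t)$ to $F(t)$.

For the other runs, note that $\sum_yP^n_{xy}d(x,y)\le C\ell_n$ by \eqref{H1} and \eqref{VD}. A jump from $x$ to $y$ leaves $B(o,t)$ for at most $d(x,y)$ integers $t$. So, averaged over the integers $r\le t<2r$, these runs contribute at most
\begin{equation*}
\frac{C\,V(o,2r)}r\sum_{n:\,\ell_n\le r}w_n\ell_n\le C\beta r^{-\sigma}V(o,r).
\end{equation*}
Hence for some such $t$, writing $s=V(o,t)$,
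\begin{equation*}
F(t)/s\le(1+C\beta)r^{-\sigma}\le(1+C\beta)e^{\sigma b}L^{-\sigma}\le(1+C/b)\lambda^\beta .
\end{equation*}
Lemma \ref{vol}(ii) gives $s\le Ce^{-cb}$. The density $\rho=\frac12+\frac1{2s}\mathbf 1_{B(o,t)}$ has KL divergence at least $\frac12\log\frac1{4s}$. So \eqref{mlsi} yields
\begin{equation*}
2\kappa_{\mathrm{KL}}\le\frac{F(t)}s\cdot\frac{\log(1+1/s)}{\log(1/(4s))}\le(1+C/b)\lambda^\beta .\qedhere
\end{equation*}
\end{proof}

\section{Examples}\label{sec4}
\subsection{Curved samplers}

\begin{example}[Metropolis with a rough target]
Let $I=\{1,\dots,n\}^q$ with $n\ge2$, and let $\pi$ be any target with $\max\pi/\min\pi\le K$. The lazy Metropolis chain proposes each neighbor $y$ of $x$ with probability $1/(4q)$ and accepts with probability $\min(1,\pi_y/\pi_x)$. Its vertex and edge weights are comparable to those for the uniform target. So ellipticity, doubling and the Poincar\'e inequality hold with constants depending only on $q$ and $K$. For $\beta\le\beta_0(q,K)$, Theorem \ref{main} and Lemma \ref{gap} give
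\begin{equation*}
\big(\tfrac12-C\beta\big)n^{-2\beta}\le\kappa_{\mathrm{KL}}(Q^{\beta,\infty})\le(1+C\beta)n^{-2\beta}.
\end{equation*}
The same $\beta$ serves all $n$ and all such targets, and the sampler never uses the normalizing constant of $\pi$.
\end{example}

\begin{example}[Groups and fractals]
The lazy simple random walk on a finitely generated group of polynomial growth satisfies $H(A,2,\gamma)$ for some $A$ and $\gamma$ \cite{HS,De}. Thus all its fractional powers of small order have nonnegative entropic and Bakry--\'Emery curvature. This includes the discrete Heisenberg group. The same conclusion holds on the Sierpi\'nski gasket graph, where $m=\log5/\log2$ \cite[Section 5]{DHS}.
\end{example}

\begin{example}[Any doubling target]
Assume only \eqref{VD}. Put $U(x,t)=\sum_z\pi_z(2-d(x,z)/t)_+$ and
\begin{equation*}
k_{xy}=\frac{R^{-\sigma}}{U(x,R)+U(y,R)},\qquad R=d(x,y).
\end{equation*}
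Since $V(x,t)\le U(x,t)\le2V(x,2t)$, condition \eqref{K1} holds with a constant depending only on $A$. If $x$ moves a distance $r\le R/2$, then the coefficient of $\pi_z$ in the denominator changes by at most $Cr/R$, and only for $z\in B(x,4R)$. So \eqref{K2} holds with $\gamma=1$. By Theorem \ref{kernel}, the rates $(\sigma k_{xy}+L^{-\sigma})\pi_y$ have curvature at least $(\frac12-C\sigma)L^{-\sigma}$ for small $\sigma$. Their total jump rate is at most $C$. On finite states, the value $\sigma=0$ gives the Li--Lu generator, up to a constant factor.
\end{example}

\subsection{Counterexamples}
Here $P$ is the lazy Metropolis chain on a cycle or a path, which proposes each neighbor with probability $\frac14$. We take $Q=\E P^N-\Id$ for a general random positive integer $N$.

The first result shows that an infinite mean is necessary for a law that does not depend on the size. Its chains satisfy the hypotheses of Theorem \ref{main} uniformly in $n$.

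\begin{proposition}\label{mean}
Fix $K>1$ and a law with $\E N<\infty$. On the cycle of length $2n$, let $\pi$ be proportional to $1$ at even sites and to $K$ at odd sites. Then $\kappa_{\mathrm{KL}}(Q)<0$ for all large $n$.
\end{proposition}

\begin{proof}
Lift the chain to $\mathbb Z$, and let $Y$ be its displacement after $N$ steps. The lifted chain is a martingale. It moves with probability $q_0=\frac12$ from even sites and $q_1=\frac1{2K}$ from odd sites. Its parity is a Markov chain with second eigenvalue $1-q_0-q_1>0$. So for a starting parity $x\in\{0,1\}$, we have $\E_xY=0$ and $v_x:=\E_xY^2<\infty$, with
\begin{equation*}
v_0-v_1=(q_0-q_1)\,\E\sum_{0\le l<N}(1-q_0-q_1)^l>0 .
\end{equation*}
Let $\rho$ equal $1+\varepsilon$ at even sites and $1$ at odd sites. Let $\xi$ be the smallest positive frequency of the cycle, and put $Z=(e^{i\xi Y}-1)/\xi$. Apply \eqref{G2} to the real and imaginary parts of $x\mapsto e^{i\xi x}/\xi$, and add. With $\bar\pi_x$ the mass of the parity class $x$, the result is
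\begin{equation*}
\sum_{x=0,1}\bar\pi_x\Big\{(Q\rho)_x\,\E_x\big[\partial_1\theta(\rho_x,\rho_{x+Y})|Z|^2\big]+2\operatorname{Re}\big(\E_x[\theta_{x,x+Y}Z]\,\E_x\overline Z\big)\Big\}.
\end{equation*}
We have $\bar\pi_1(Q\rho)_1=-\bar\pi_0(Q\rho)_0=\varepsilon F$, where $F>0$ is the stationary flow between the two classes. It does not depend on $n$. Since $|Z|\le|Y|$ and $Z\to iY$, dominated convergence shows that the sum tends, as $n\to\infty$, to $\frac12\varepsilon F(v_1-v_0)+o(\varepsilon)$. This is negative for small $\varepsilon>0$.
\end{proof}

The second result shows that some hypothesis on the target is needed, however heavy the tail.

\begin{proposition}\label{alltargets}
Fix any law of $N$. On the path $\{1,2,3,4\}$, let $\pi$ be proportional to $(1,\eta,\eta,1)$. Then $\kappa_{\mathrm{KL}}(Q)<0$ for all small $\eta>0$.
\end{proposition}

\begin{proof}
Normalization does not affect the sign of $\Gamma_2$. So take $\pi=(1,\eta,\eta,1)$, $\rho=(1,\eta^{-1},\eta^{-1},1)$ and $f=(-9,-1,1,9)$.

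As $\eta\to0$, the endpoints become absorbing. Hence $Q_{14}\to0$, the rate $Q_{23}$ has a positive limit, and
\begin{equation*}
Q_{21}-Q_{24}\to\frac14\,\E\sum_{0\le l<N}4^{-l}\ge\frac14 .
\end{equation*}
By reversibility, $Q_{12},Q_{13}\le\eta$. So $|\pi_x(Q\rho)_x|\le2$ for all $x$. The quantity $\eta\,\theta(1,\eta^{-1})$ tends to zero. By \eqref{euler}, so do $\eta\,\partial_1\theta(1,\eta^{-1})$ and $\partial_1\theta(\eta^{-1},1)$.

Therefore all terms of \eqref{G2} tend to zero, except the two equal terms with $\{x,y\}=\{2,3\}$. Since $(Q\rho)_2\le0$, each of these is at most
\begin{equation*}
4Q_{23}(Qf)_2\le4Q_{23}\big(2-9(Q_{21}-Q_{24})\big),
\end{equation*}
which has a negative limit.
\end{proof}

\section{Discussions}
Nonnegative curvature of a local chain can be destroyed by an arbitrarily small change of the target. For fractional powers of small order, it follows from doubling and the Poincar\'e inequality, which are stable under bounded changes of the weights.

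Thinning does not make the chain mix in fewer steps of $P$. Moreover, entropy decay at a rate of order $\lambda^\beta$ already follows from the bound $Q_{xy}\ge h\pi_y$. What Theorem \ref{main} adds is convexity on the whole simplex, and with it the contraction and transport inequalities of \cite{EM}.

Several questions remain open. Our threshold $\beta_0$ depends on the dimension, and we do not know the largest possible $\beta$, even for the Heisenberg group. We also do not know whether a finitely generated group of superpolynomial growth can have a fractional Laplacian of nonnegative entropic curvature.

\begin{thebibliography}{99}
\bibitem{BS} A. Bendikov and L. Saloff-Coste, Random walks on groups and discrete subordination, \emph{Math. Nachr.} 285 (2012).
\bibitem{BB} C. Brena and E. Bru\`e, Ollivier--Ricci curvature on groups of polynomial growth, arXiv:2608.14232.
\bibitem{CHLZ} S.-N. Chow, W. Huang, Y. Li and H. Zhou, Fokker--Planck equations for a free energy functional or Markov process on a graph, \emph{Arch. Ration. Mech. Anal.} 203 (2012).
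\bibitem{De} T. Delmotte, Parabolic Harnack inequality and estimates of Markov chains on graphs, \emph{Rev. Mat. Iberoamericana} 15 (1999).
\bibitem{DHS} P. Diaconis, K. Houston-Edwards and L. Saloff-Coste, Gambler's ruin estimates on finite inner uniform domains, arXiv:1906.04879.
\bibitem{Er} M. Erbar, Gradient flows of the entropy for jump processes, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 50 (2014).
\bibitem{EM} M. Erbar and J. Maas, Ricci curvature of finite Markov chains via convexity of the entropy, \emph{Arch. Ration. Mech. Anal.} 206 (2012).
\bibitem{EMT} M. Erbar, J. Maas and P. Tetali, Discrete Ricci curvature bounds for Bernoulli--Laplace and random transposition models, \emph{Ann. Fac. Sci. Toulouse Math.} 24 (2015).
\bibitem{FM} M. Fathi and J. Maas, Entropic Ricci curvature bounds for discrete interacting systems, \emph{Ann. Appl. Probab.} 26 (2016).
\bibitem{HS} W. Hebisch and L. Saloff-Coste, Gaussian estimates for Markov chains and random walks on groups, \emph{Ann. Probab.} 21 (1993).
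\bibitem{KLMP} S. Kamtue, S. Liu, F. M\"unch and N. Peyerimhoff, Entropic curvature not comparable to other curvatures -- or is it?, arXiv:2404.04581.
\bibitem{LL} W. Li and L. Lu, Optimal Ricci curvature Markov chain Monte Carlo methods on finite states, arXiv:2302.01378.
\bibitem{Ma} J. Maas, Gradient flows of the entropy for finite Markov chains, \emph{J. Funct. Anal.} 261 (2011).
\bibitem{Mi} A. Mielke, Geodesic convexity of the relative entropy in reversible Markov chains, \emph{Calc. Var. Partial Differential Equations} 48 (2013).
\bibitem{MS} M. Murugan and L. Saloff-Coste, Transition probability estimates for long range random walks, \emph{New York J. Math.} 21 (2015).
\bibitem{SWZ} A. Spener, F. Weber and R. Zacher, The fractional Laplacian has infinite dimension, arXiv:1903.00521.
\end{thebibliography}
\end{document}
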